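# Optimal combination of the eigenvalues of non-square unfoldings for detecting weak CANDECOMP/PARAFAC components

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of components of a CANDECOMP/PARAFAC (CP) model can be estimated from the eigenvalues of the $2^{N-1}-1$ unfoldings of an $N$th-order data tensor. These matrices all contain the same entries, so it is unclear how much their combination can gain. We determine the gain for real Gaussian noise, fixed order and rank, polynomially related dimension lengths, and signals below the spectral threshold. The unfoldings must have polynomially growing aspect ratios. All of them do when $N$ is odd and the lengths are comparable, but square unfoldings are not covered. We prove that the centered singular values of the unfoldings and the total energy are asymptotically independent in total variation. This yields the exact limiting performance of the best rule among all functions of these eigenvalues, together with an optimal statistic for given signal strengths. For one component and unknown noise power, $K$ unfoldings are worth exactly $K$ independent matrices. No combination of them lowers the threshold for consistent detection.

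## 1. Introduction

The CANDECOMP/PARAFAC (CP) model writes a data tensor as a sum of rank-one terms and is widely used in chemometrics, array processing and data mining [2]. The number of terms must usually be inferred from noisy data. Methods such as the core consistency diagnostic [3] fit a decomposition for every candidate number, which is costly.

A cheaper approach applies matrix techniques, such as the minimum description length (MDL) criterion [4], to unfoldings of the tensor. The $N$-D MDL [5] combines the eigenvalues of the $N$ single-mode unfoldings. Liu, da Costa, So, Huang and Ye [1] added the unfoldings along merged modes and obtained $2^{N-1}-1$ sets of eigenvalues. They observed better detection in simulations and left the choice of combining weights open. Behind that choice lies a more basic question: how much information do these eigenvalues contain, and which rule extracts all of it?

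For one matrix, the best eigenvalue-based tests are known [7,8]. For several unfoldings, the obstacle is their dependence. The Gram matrix of one unfolding may even be a linear function of that of another. Babii, Ghysels and Pan [6], for example, resort to $p$-value combination because the joint law of their statistics across unfoldings is unknown.

In this paper we answer the question for real Gaussian noise, weak signals of fixed rank, and unfoldings that are far from square, in the sense of (A1)–(A3) below. We make two contributions. First, we show that the entire spectra of these unfoldings are asymptotically independent in total variation, apart from their common energy. Second, we derive the optimal combination and its exact limiting error probabilities. Because the first result holds in total variation, the optimality is over all measurable rules.

Section 2 gives the data model and Section 3 reviews earlier results. Section 4 presents the joint law and the optimal rule. Section 5 evaluates the performance formulas, and Section 6 concludes. The longer proofs are in the Appendices.

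## 2. Notations and data model

*Notations:* Calligraphic letters denote tensors. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms. The symbols $d_{\rm TV}$, ${\rm KL}$ and $I(\cdot\,;\cdot)$ denote total variation distance, relative entropy and mutual information. The standard normal distribution function is $\Phi$. Positive constants $c,C$ may change from line to line.

We observe
$$\mathcal Y=\mathcal X+\mathcal Z\in\mathbb R^{I_1\times\cdots\times I_N},\qquad D=I_1I_2\cdots I_N,\qquad N\ge3. \tag{1}$$
The signal $\mathcal X$ is deterministic with CP rank at most $R$. The noise entries are independent $\mathcal N(0,\sigma^2)$ variables, and we normalize $\sigma=1$. The symbols $\mathbb P,\mathbb E$ refer to (1), and $\mathbb P_0,\mathbb E_0$ to the case $\mathcal X=0$.

**Definition 2.1.** Each division of the modes into two non-empty groups defines an unfolding, whose rows are indexed by the group with the smaller product of lengths. Fix $K\le2^{N-1}-1$ different divisions. The $k$th unfolding $Y^{(k)}$ has size $P_k\times Q_k$ and singular value decomposition $\sum_j s_{j,k}u_{j,k}v_{j,k}^{\rm T}$, in decreasing order. Its sample eigenvalues are $\ell_{j,k}=s_{j,k}^2/Q_k$. Its $j$th *dyad* $\mathcal E_{j,k}$ is the tensor whose $k$th unfolding is $u_{j,k}v_{j,k}^{\rm T}$.

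We let $D\to\infty$ with $N$, $R$ and the divisions fixed. For some constant $\gamma>0$ we assume:

- **(A1)** $I_n\ge D^\gamma$ for all $n$.
- **(A2)** $Q_k/P_k\ge D^\gamma$ for $k=1,\dots,K$.
- **(A3)** The $R$ largest singular values $\beta_{r,k}$ of $X^{(k)}$ satisfy $\beta_{r,k}^2/\sqrt D\to\theta_{r,k}\in[0,1)$.

The factors of $\mathcal X$ may be correlated or collinear. Put $p_{m,k}=\sum_r\theta_{r,k}^m$. The number $p_1=p_{1,k}=\lim\|\mathcal X\|_F^2/\sqrt D$ does not depend on $k$.

**Example 2.1.** Let $I_n\asymp D^{\alpha_n}$ with all $\alpha_n>0$. All $2^{N-1}-1$ unfoldings satisfy (A2) unless some subset of the $\alpha_n$ sums to $1/2$. In particular, they all do when $N$ is odd and the lengths are comparable. When $N$ is even and the lengths are comparable, exactly the unfoldings with $N/2$ modes on each side are excluded.

## 3. State-of-the-art eigenvalue-based detection

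### 3.1. Global eigenvalues

The $N$-D MDL [5] multiplies eigenvalues of equal index across unfoldings, and the generalized $N$-D MDL [1] adds them. We call any measurable, possibly randomized, function of the $\ell_{j,k}$ an *eigenvalue-based rule*. It is *scale-invariant* if it depends only on the ratios $\ell_{j,k}/\hat\sigma^2$, where $\hat\sigma^2=\|\mathcal Y\|_F^2/D$. Both MDL detectors are of this kind, as are the weighted versions suggested in [1].

### 3.2. Random matrix results

Below the spectral threshold, the eigenvalues of one matrix do not permit consistent detection [9]. For comparable row and column numbers, their likelihood ratio has a log-normal limit [7,8]. Long matrices and individual unfoldings are analyzed in [10–12]. The closest work on several unfoldings [13,14] describes limits of normalized mixed moments by free probability. Such limits do not control individual eigenvalues or likelihood ratios.

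We use four known facts. Let $Z$ be a $P\times Q$ standard Gaussian matrix whose size is as in (A1)–(A2). Let $s_j$ be its singular values and $x_j=(s_j^2-Q)/\sqrt{PQ}$.

- **(F1)** The empirical law of the $x_j$ tends to the semicircle law $\mu_{\rm sc}$ on $[-2,2]$ [15].
- **(F2)** For $f$ analytic near $[-2,2]$, write $f(2\cos t)=\sum_{m\ge0}\hat f_m\cos mt$. After deterministic centering, finitely many sums $\sum_jf(x_j)$ converge jointly to centered Gaussians. The covariance for $f$ and $g$ is $\frac12\sum_m m\hat f_m\hat g_m$ [16, Theorem 1.1].
- **(F3)** The largest singular value has real Tracy–Widom fluctuations on the scale $P^{-1/6}$ [17].
- **(F4)** If a rank-one matrix of squared norm $(\theta+o(1))\sqrt{PQ}$ is added, with $\theta>1$, then $x_1\to\theta+1/\theta>2$ in probability [10].

We also use the identity
$$\int\frac{\mu_{\rm sc}(dx)}{1+\theta^2-\theta x}=1,\qquad 0\le\theta<1. \tag{2}$$

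## 4. Proposed combination of multi-mode eigenvalues

### 4.1. Joint distribution

Let $\mu_k$ be the average of the singular values of $Y^{(k)}$, and define
$$y_0=\|\mathcal Y\|_F,\qquad y_k=(s_{j,k}-\mu_k)_{j\le P_k},\quad k=1,\dots,K.$$
Since $P_k\mu_k^2+|y_k|^2=y_0^2$, the vector $y=(y_0,\dots,y_K)$ carries exactly the same information as all $K$ sets of eigenvalues.

**Theorem 4.1.** *Under (A1)–(A3),*
$$d_{\rm TV}\Big({\rm Law}(y_0,\dots,y_K),\ \bigotimes_{k=0}^K{\rm Law}(y_k)\Big)\to0 .$$

The proof is in Appendix C. Its main input is that all dyads of two different unfoldings meet at nearly the same angle. Set $P_0=1$ and $\mathcal E_{1,0}=\mathcal Y/\|\mathcal Y\|_F$.

**Proposition 4.1.** *Assume (A1)–(A3) and fix $A>0$. For large $D$, with probability at least $1-D^{-A}$,*
$$\Big|\sqrt{P_kP_l}\,\langle\mathcal E_{i,k},\mathcal E_{j,l}\rangle-1\Big|\le D^{-\gamma/5}\qquad\text{for all } i,j \text{ and } 0\le k<l\le K. \tag{3}$$

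This is proved in Appendix B.

**Corollary 4.1.** *Under (A1)–(A2) and $\mathcal X=0$, the standardized largest singular values of the $K$ unfoldings converge to independent Tracy–Widom variables.*

**Proof.** We have $s_{1,k}=(y_k)_1+\mu_k$. The Gaussian Poincaré inequality gives ${\rm Var}\,\mu_k\le1/P_k$, which is negligible on the scale in (F3). Apply Theorem 4.1. ∎

**Remark 4.1.** Theorem 4.1 does not extend to the Gram matrices. If the row modes of one unfolding are contained in those of another, its Gram matrix is a partial trace of the other's.

### 4.2. Proposed statistic

Normalize the eigenvalues as $\hat x_{j,k}=\sqrt{Q_k/P_k}\,(\ell_{j,k}/\hat\sigma^2-1)$. For given strengths $\theta_{r,k}$, define
$$f_k(x)=-\frac12\sum_{r=1}^R\log(1+\theta_{r,k}^2-\theta_{r,k}x),\qquad T_k=\sum_{j=1}^{P_k}f_k(\hat x_{j,k}),\qquad T=\sum_{k=1}^KT_k. \tag{4}$$
The logarithms are defined with probability tending to one, and otherwise we set $T_k=0$. The statistic needs neither the noise power nor the factors of $\mathcal X$.

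### 4.3. Optimality

Let $\mathcal X'$ be a second signal satisfying (A3), with corresponding $p'_{m,k}$ and $T'$. It may be zero or have fewer components than $\mathcal X$. Put
$$V=\sum_{k=1}^K\sum_{m\ge2}\frac{(p_{m,k}-p'_{m,k})^2}{2m}. \tag{5}$$

**Theorem 4.2.** *Assume (A1)–(A3) for both signals. Consider testing the null hypothesis $\mathcal X'$ against $\mathcal X$, with false alarm probability at most $\alpha\in(0,1)$.*

1. *The log-likelihood ratio of all the $\hat x_{j,k}$ is $T-T'-c_D+o(1)$ in probability under both hypotheses, with $c_D$ deterministic. Its limit law is $\mathcal N(-V/2,V)$ under $\mathcal X'$ and $\mathcal N(V/2,V)$ under $\mathcal X$.*
2. *The largest detection probability among scale-invariant eigenvalue-based rules tends to*
$$\Phi\big(\Phi^{-1}(\alpha)+\sqrt V\big). \tag{6}$$
*If $V>0$, thresholding $T-T'$ attains this limit.*
3. *Among all eigenvalue-based rules, with $\sigma$ known, the limit is (6) with $V$ replaced by $V+(p_1-p_1')^2/2$.*

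**Proof.** We first work under $\mathbb P_0$, and $o(1)$ is meant in probability. Let $L_0$, $L_k$, $L_k^\circ$ and $L_{\rm all}$ be the likelihood ratios of $\mathcal X$ against $0$ based on $y_0$, on $(y_0,y_k)$, on $y_k$ and on $y$, respectively.

Put $x_{j,k}=(s_{j,k}^2-Q_k)/\sqrt D$ and $T_0=(y_0^2-D)/\sqrt D=\sum_jx_{j,k}$. Put also $\varphi_k(x)=f_k(x)-p_1x/2$. We have
$$\hat x_{j,k}=\frac{x_{j,k}-T_0/P_k}{1+T_0/\sqrt D},\qquad\sum_j\hat x_{j,k}=0,$$
and $\int\varphi_k'\,d\mu_{\rm sc}=0$ by (2). Since $P_k=o(\sqrt D)$, Taylor expansion and (F1) give $T_k=\sum_j\varphi_k(x_{j,k})+o(1)$.

Now $\varphi_k(2\cos t)=\sum_{m\ge2}(p_{m,k}/m)\cos mt$. By (F2), there are constants $c_k$, depending on $D$, such that
$$T_k-c_k\Rightarrow\mathcal N(-v_k/2,v_k),\qquad v_k=\sum_{m\ge2}\frac{p_{m,k}^2}{2m}.$$
Set $B_0=\exp(p_1T_0/2-p_1^2/4)$ and $B_k=\exp(T_k-c_k)$. Each converges in law to a positive variable of mean one. Also $B_0$ is independent of all the $\hat x_{j,k}$, because the norm and direction of a standard Gaussian vector are independent.

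By Lemma A.1(b), $\log L_k-\log(B_0B_k)$ is a deterministic number plus $o(1)$. That number tends to zero, since $L_k$ has mean one and is uniformly integrable by Lemma A.1(a). Thus $L_k=B_0B_k+o(1)$. Truncate $B_0,\dots,B_K$ at a sufficiently slowly growing level to make them uniformly integrable. The last relation then holds in $L^1$. Conditioning on $y_0$ gives $L_0=B_0+o(1)$.

Next suppose $d_{\rm TV}(\pi_i,\tilde\pi_i)\to0$ for $i=0,1$, and let $L=d\pi_1/d\pi_0$ and $\tilde L=d\tilde\pi_1/d\tilde\pi_0$. For every $M$,
$$\int_{\tilde L\le M}|L-\tilde L|\,d\pi_0\le2d_{\rm TV}(\pi_1,\tilde\pi_1)+2M\,d_{\rm TV}(\pi_0,\tilde\pi_0),$$
and $\tilde\pi_0(\tilde L>M)\le1/M$. Hence $L-\tilde L\to0$ in $\pi_0$-probability. Theorem 4.1, applied to $\mathcal X$ and to $0$, therefore gives
$$L_k=L_0L_k^\circ+o(1),\qquad L_{\rm all}=L_0\prod_kL_k^\circ+o(1).$$
It follows that $B_k=L_k^\circ+o(1)$, so the $B_k$ are asymptotically independent, and $L_{\rm all}=B_0B_1\cdots B_K+o(1)$. The limit has mean one, so this relation also holds in $L^1$. Conditioning on the $\hat x_{j,k}$ shows that their likelihood ratio is $B_1\cdots B_K+o(1)$.

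The same holds for $\mathcal X'$. By (F2) and independence across $k$, the two log-likelihood ratios against $0$ are jointly Gaussian in the limit. Their difference has variance $V$, or $V+(p_1-p_1')^2/2$ if $y_0$ is also observed. Le Cam's first and third lemmas [23, Chapter 6] give assertion 1 and its analogue with $y_0$ included. The Neyman–Pearson lemma gives assertions 2 and 3. ∎

**Corollary 4.2.** *If two signals of different CP ranks satisfy (A1)–(A3), no eigenvalue-based rule returns the correct rank for both with probability tending to one.*

**Proof.** The limit in assertion 3 is less than one. ∎

**Remark 4.2.** Let $\mathcal X'=0$ and let $\mathcal X$ have one component, with signal-to-noise ratio ${\rm SNR}=\|\mathcal X\|_F^2/(\sigma^2D)=\theta/\sqrt D$. For $\theta<1$,
$$V=-\frac K2\big[\log(1-\theta^2)+\theta^2\big]. \tag{7}$$
Every unfolding contributes the same amount, whatever its number of eigenvalues. For $\theta>1$, one unfolding already detects the component consistently by (F4). Hence ${\rm SNR}=D^{-1/2}$ is the sharp threshold for consistent detection from the $K$ spectra.

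**Remark 4.3.** These limits concern rules that see only eigenvalues. Tests that use the whole tensor, at a higher cost, can succeed at lower SNR [9].

## 5. Numerical results

Table 1 evaluates (6)–(7) for one component with $\theta=0.8$, false alarm probability $0.01$ and comparable lengths. The entries are limiting values, not simulations.

**Table 1.** Best scale-invariant detection probability.

| $N$ | One unfolding | $N$ single-mode unfoldings | All $2^{N-1}-1$ unfoldings |
|---|---|---|---|
| 3 | 0.03 | 0.06 | 0.06 |
| 5 | 0.03 | 0.09 | 0.26 |
| 7 | 0.03 | 0.12 | 0.87 |

For small $\theta$, (7) gives $V\approx K\theta^4/4$. The strength $\theta$ needed for prescribed error probabilities therefore decreases like $K^{-1/4}$ for large $K$. For large odd $N$, this is about $0.75$ dB per mode.

## 6. Conclusion

Under (A1)–(A3), the spectra of different unfoldings behave as independent observations that share only their total energy. For given signal strengths, the optimal scale-invariant rule adds one logarithmic statistic per unfolding. Multi-mode eigenvalues improve the error probabilities by the exact amount in (5), but they do not move the consistency threshold.

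We have not settled the case of square unfoldings, because the perturbation in Appendix B is small only when the aspect ratio grows. Theorems 4.1 and 4.2 also leave out signals with a component at or above the threshold.

## Appendix A. One unfolding

An event is *typical* if it fails with probability at most $\exp(-D^c)$ for some $c>0$ and all large $D$. We write $\xi\prec\zeta$ if $|\xi|\le D^\varepsilon\zeta$ is typical for every $\varepsilon>0$, uniformly in all indices. We write $\xi\lesssim\zeta$ for $|\xi|\le C\zeta$. Standard concentration and net bounds are used as in [25], and Wishart densities as in [26].

Call a law $\pi\propto e^{-W}$ on a convex set *$a$-convex* if $\nabla^2W\succeq aI$. Its marginals are also $a$-convex, and it satisfies [24]
$${\rm Var}_\pi h\le\frac{\mathbb E_\pi|\nabla h|^2}{a},\qquad \frac a2\,|{\rm mean}(\pi')-{\rm mean}(\pi)|^2\le{\rm KL}(\pi'\|\pi)\le\frac1{2a}\mathbb E_{\pi'}\Big|\nabla\log\frac{d\pi'}{d\pi}\Big|^2. \tag{A.1}$$

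Fix $k\ge1$ and drop it from the notation. Let $F=(u_j,v_j)_{j\le P}$ be the frame of singular vectors, with a random sign for each pair. Put $b_j=\langle\mathcal X,\mathcal E_j\rangle$, so that $|b|\le\|\mathcal X\|_F$. Relative to Lebesgue measure on $s_1>\dots>s_P>0$ times Haar measure, $(s,F)$ has density proportional to $e^{-W}$, where
$$W=\frac{|s|^2}2-(Q-P)\sum_j\log s_j-\sum_{i<j}\log(s_i^2-s_j^2)-\langle b,s\rangle. \tag{A.2}$$
Thus the law of $s$ given $F$ is $1$-convex. The likelihood ratio of $s$ is
$$L=\exp\big(\psi(s)-\|\mathcal X\|_F^2/2\big),\qquad\psi(s)=\log\mathbb E_{\rm Haar}e^{\langle b,s\rangle}.$$

**Lemma A.1.** *Under (A1)–(A3):*

(a) *$\mathbb E_0L^2\le C$. Typically, all $s_j^2$ lie in $\Lambda=[Q-4\sqrt D,\,Q+4\sqrt D]$.*

(b) *$\log L-\sum_jf(x_j)$ is a deterministic number plus $o(1)$ in $\mathbb P_0$-probability.*

(c) *$b_j\prec P^{-1/2}$.*

(d) *$I(y_k;F,\mu)\to0$.*

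(e) *The largest number of the $s_j^2$ in an interval of length $\sqrt{Q/P}$ is $\prec1$.*

(f) *$\mathbb E(s_j-s_{j+1})^{-1}\le D^C$ for all $j\le P$, where $s_{P+1}=0$.*

**Proof.** *1) Second moment.* As in [9],
$$\mathbb E_0L^2=\mathbb E\exp\sum_{r,r'}\beta_r\beta_{r'}A_{rr'}B_{rr'},$$
where $A,B$ are the $R\times R$ corners of independent Haar orthogonal matrices of orders $P,Q$. The density of $A$ is $O(P^{R^2/2})\det(I-A^{\rm T}A)^{(P-2R-1)/2}$ on $\|A\|<1$. This is at most $C$ times the density of independent $\mathcal N(0,1/(P-2R-1))$ entries, and likewise for $B$. Hence
$$\mathbb E_0L^2\le C\prod_{r,r'}(1-\theta_r\theta_{r'}+o(1))^{-1/2}.$$
In particular, $\mathbb P(\Omega)\le C\,\mathbb P_0(\Omega)^{1/2}$ for events $\Omega$ determined by $s$. The usual bounds on extreme Gaussian singular values now prove (a).

*2) Concentration of $s$.* Let $s^0=\mathbb E_0s$. Since $s$ is a $1$-Lipschitz function of $Y$, we have ${\rm Cov}_0(s)\preceq I$. Let $\xi_j$ be the decreasing semicircle quantiles. By (F1) and the extreme singular value bounds,
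$$\max_j\big|s_j-\sqrt Q-\tfrac12\sqrt P\,\xi_j\big|=o(\sqrt P)\quad\text{in }L^2(\mathbb P_0).$$
Divide the $s_j$ into consecutive blocks of fixed size $m$, the last possibly shorter. In $L^2$, the block widths have sum $O(\sqrt P)$ and maximum $o(\sqrt P)$. Comparing each $s_j$ with its block average gives $\mathbb E_0|s-s^0|^2\le2P/m+o(P)$. As $m$ is arbitrary, this expectation is $o(P)$. By (a) and Gaussian concentration,
$$\mathbb E|s-s^0|=o(\sqrt P),\qquad |s-s^0|\le\eta\sqrt P\ \text{ typically, for each fixed }\eta>0. \tag{A.3}$$

*3) Near linearity of $\psi$.* We claim that, for some $\eta>0$ and a deterministic vector $b^0$,
$$q(\delta):=\psi(s^0+\delta)-\psi(s^0)-\langle b^0,\delta\rangle\le C\qquad(|\delta|\le\eta\sqrt P). \tag{A.4}$$
We use a Gaussian representation, as is customary for spherical integrals [21].

Under Haar measure, $b_j=\sum_r\beta_rg_{rj}h_{rj}$, where $(g_r)$ and $(h_r)$ are independent uniform orthonormal $R$-frames in $\mathbb R^P$ and $\mathbb R^Q$. Replace them by independent Gaussian pairs $(g_r,h_r)$ with densities proportional to
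$$\exp\Big(\beta_r\sum_{j\le P}s_j^0g_{rj}h_{rj}-\frac{a_r}2|g_r|^2-\frac{a_r'}2|h_r|^2\Big),\qquad a_r'=a_r+Q-P.$$
Then $g_{rj}$ has variance $\tau_{rj}=(a_r-\beta_r^2(s_j^0)^2/a_r')^{-1}$. Moreover,
$$h_{rj}=\beta_rs_j^0g_{rj}/a_r'+\zeta_{rj}/\sqrt{a_r'}$$
with independent standard Gaussians $\zeta_{rj}$, the first term being absent for $j>P$.

For $a_r=\beta_r^2+zP$ with $z$ near $1$, we have
$$P\tau_{rj}=(z+\theta_r^2-\theta_r\xi_j)^{-1}+o(1).$$
By (2) and monotonicity in $z$, we can choose $z=1+o(1)$ so that $\mathbb E|g_r|^2=1$. Then $\mathbb E|h_r|^2=(Q+a_r-P)/a_r'=1$ as well. Thus the vector
$$\Xi=\Big(\sqrt P\,(\langle g_r,g_{r'}\rangle-1_{r=r'}),\ \sqrt Q\,(\langle h_r,h_{r'}\rangle-1_{r=r'})\Big)_{r\le r'}$$
is centered. By polar decomposition, conditioning on $\Xi=0$ gives Haar measure tilted by $e^{\langle b,s^0\rangle}$.

The entries of $\Xi$ are Gaussian quadratic forms whose matrices have spectral norm $O(P^{-1/2})$. Their covariance matrix is bounded above. It is also bounded below. Indeed, a combination with coefficients $t_1$ on the $g$ part and $t_2$ on the $h$ part has standard deviation at least $c|t_2|$, from the terms quadratic in $\zeta$, and at least $c|t_1|-C|t_2|$.

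Diagonalizing $\langle t,\Xi\rangle$ shows that $\Xi$ is asymptotically Gaussian and that
$$|\mathbb Ee^{i\langle t,\Xi\rangle}|\le(1+C|t|^2/P)^{-cP}.$$
By Fourier inversion, its density at $0$ is at least $c$.

Tilting the Gaussian law by $e^{\langle b,\delta\rangle}$ replaces $s^0$ by $s^0+\delta$. For small $\eta$, the new variances $\tau_{rj}(\delta)$ remain of order $1/P$. The same Fourier bound holds, so the tilted density of $\Xi$ is at most $C$. Consequently,
$$e^{\psi(s^0+\delta)-\psi(s^0)}=\mathbb E[e^{\langle b,\delta\rangle}\mid\Xi=0]\le C\,\mathbb Ee^{\langle b,\delta\rangle}=C\prod_{r,j}\Big(\frac{\tau_{rj}(\delta)}{\tau_{rj}}\Big)^{1/2}.$$
The logarithm of the product is $\langle b^0,\delta\rangle+O(|\delta|^2/P)$, where
$$b_j^0=\sum_r\frac{\beta_r^2s_j^0\tau_{rj}}{a_r'}=\frac{2f'(\xi_j)+o(1)}{\sqrt P}.$$
This proves (A.4). Since $q$ is convex and $q(0)=0$, it follows that
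$$|q(\delta)|\le C|\delta|/\sqrt P\qquad(|\delta|\le\eta\sqrt P). \tag{A.5}$$

*4) Parts (b) and (c).* Put $\delta=s-s^0$. By (A.5), $\log L$ equals a constant plus $\langle b^0,\delta\rangle+o(1)$. The function $s\mapsto\sum_jf(x_j)$ has gradient within $o(1)$ of $b^0$ at $s^0$, and Hessian $O(1/P)$ nearby. Together with ${\rm Cov}_0(s)\preceq I$ and $\mathbb E_0|\delta|^2=o(P)$, this proves (b).

For $|\delta|\le\eta\sqrt P/2$, (A.5) bounds $\mathbb E[\exp(\pm\frac\eta2\sqrt P\,(b_j-b_j^0))\mid s]$ by a constant. With (A.3), this proves (c).

*5) Part (d).* Let $\pi_s$ be the law of $F$ given $s$. By convexity,
$${\rm KL}(\pi_s\|\pi_{s^0})=\langle\nabla q(\delta),\delta\rangle-q(\delta)\le q(2\delta)-2q(\delta).$$
This relative entropy is also at most $2\|\mathcal X\|_F|\delta|$. Hence (A.3) and (A.5) give $I(s;F)\le\mathbb E\,{\rm KL}(\pi_s\|\pi_{s^0})\to0$.

Now condition on $F$ and use the orthonormal coordinates $y_k$ and $t=\sqrt P\mu$. Apply the last inequality of (A.1) to the marginal of $y_k$, and then the first to $t$ given $y_k$:
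$$I(y_k;\mu\mid F)\le\tfrac12\mathbb E\big|\nabla_{y_k}W-\mathbb E[\nabla_{y_k}W\mid y_k,F]\big|^2\le\tfrac12\mathbb E|\partial_t\nabla_{y_k}W|^2.$$
Here
$$\partial_t\partial_{s_j}W=P^{-1/2}\Big[1+\frac{Q-P}{s_j^2}+\sum_{i\ne j}\frac2{(s_i+s_j)^2}\Big].$$
The bracket is typically $2+O(\sqrt{P/Q})$, and centering removes the constant. The exceptional event is negligible by (a), since $s_P^{-2}\le{\rm tr}(YY^{\rm T})^{-1}$, which under $\mathbb P_0$ is a sum of $P$ inverse $\chi^2_{Q-P+1}$ variables. Thus $I(y_k;\mu\mid F)=O(P/Q)$. The chain rule proves (d).

*6) Part (e).* We follow the counting argument of [22]. Adding $X$ changes each count by at most $2R$, so let $X=0$. Put $d=\sqrt{Q/P}$. Suppose $[E-d,E+d]$ contains $n\ge D^\varepsilon$ eigenvalues of $ZZ^{\rm T}$, and set $G=(ZZ^{\rm T}-E-id)^{-1}$.

Let $\nu_j$ be the eigenvalues after deleting row $a$. By interlacing, at least $n-1$ of them lie in the interval, and typically all exceed $Q/2$. The Schur complement formula gives, typically,
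$$|G_{aa}|^{-1}\ge\sum_j\frac{d\,\nu_j\zeta_j^2}{(\nu_j-E)^2+d^2}\ge\frac{cQn}d,$$
where the $\zeta_j$ are standard Gaussians independent of the $\nu_j$. Then $n/(2d)\le{\rm Im\,tr}\,G\le CPd/(Qn)$. This forces $n\le C$, a contradiction. A union bound over intervals covering $\Lambda$ proves (e).

*7) Part (f).* The density $e^{-W}$ vanishes on the boundary of its domain, so $\mathbb E\sum_{i\le j}\partial_{s_i}W=0$. The terms $1/(s_i-s_{i'})$ with $i,i'\le j$ cancel. All other reciprocal terms have the same sign. Therefore $\mathbb E(s_j-s_{j+1})^{-1}\le\mathbb E\sum_{i\le j}(s_i-b_i)\le D^C$. ∎

## Appendix B. Proof of Proposition 4.1

For $k=0$ the inner product is $s_{j,l}/\|\mathcal Y\|_F$, and Lemma A.1(a) suffices. Otherwise, let $S\ne T$ be the two sets of row modes, named so that $P_S\le P_T$. Write $A_S,A_T$ for the corresponding unfoldings of any tensor $\mathcal A$.

*1) Planting a singular vector.* In this step $P=P_T$ and $Q=Q_T$. Draw a uniform unit vector $w\in\mathbb R^P$, independent of $\mathcal Y$. Decompose
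$$Y_T^{\rm T}w=z+rn,$$
where $z$ lies in the row space of $(I-ww^{\rm T})Y_T$, the unit vector $n$ is orthogonal to that space, and $r>0$. For $\lambda\in\Lambda$ define
$$\mathcal Y'=\mathcal Y+\Delta,\qquad\Delta_T=w(\sqrt\lambda\,n-z-rn)^{\rm T}.$$
Then $Y_T'$ has singular value $\sqrt\lambda$, with dyad $\mathcal E$ given by $E_T=wn^{\rm T}$. Its other squared singular values $\nu$ are the nonzero ones of $(I-ww^{\rm T})Y_T$.

Steps 2–4 prove that
$$\sqrt{P_SP_T}\,\langle\mathcal E,\mathcal E'\rangle-1\prec D^{-\gamma/4}, \tag{B.1}$$
simultaneously for all $\lambda\in\Lambda$ and all dyads $\mathcal E'$ of $Y_S'$. We first show that this implies the proposition.

Let $\phi_m$ be the density of the ordered squared singular values of an $m\times Q$ standard Gaussian matrix, evaluated after sorting its arguments. Put
$$\rho(\lambda,\nu)=\frac{\phi_P(\lambda,\nu)}{\phi_{P-1}(\nu)},\qquad\bar\rho(\nu)=\int_\Lambda\rho(\lambda,\nu)\,d\lambda.$$
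For every measurable $h\ge0$ we have the Palm formula
$$\mathbb E_0\sum_{j:\,s_j^2\in\Lambda}h(\mathcal Y,\mathcal E_j)=\mathbb E_0\int_\Lambda\rho(\lambda,\nu)\,h(\mathcal Y',\mathcal E)\,d\lambda. \tag{B.2}$$
Indeed, both sides define measures invariant under left and right orthogonal transformations of the $T$-unfolding. They assign the same density to $(\lambda,\nu)$, which labels the orbits.

The Wishart formula gives
$$\frac{\phi_P(\lambda,\nu)\,\phi_P(\lambda',\nu)}{\phi_{P-1}(\nu)}=\frac{\Gamma(\frac{P+1}2)\,\Gamma(\frac{Q-P}2)}{\Gamma(\frac P2)\,\Gamma(\frac{Q-P+1}2)}\,\frac{\sqrt{\lambda\lambda'}}{|\lambda-\lambda'|}\,\phi_{P+1}(\lambda,\lambda',\nu).$$
The gamma ratio is bounded. Integrate over $\nu$ and over $\lambda,\lambda'\in\Lambda$. Lemma A.1(f), for pure noise with $P+1$ rows, yields
$$\mathbb E_0\sum_{j:\,s_j^2\in\Lambda}\bar\rho\big((s_i^2)_{i\ne j}\big)\le D^C.$$
By Markov's inequality and Lemma A.1(a), all these values of $\bar\rho$ are at most $D^{A'}$ with $\mathbb P$-probability at least $1-D^{-A-1}$, for a suitable constant $A'$.

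Under $\mathbb P_0$, condition on $w$, $(I-ww^{\rm T})Y_T$ and $n$. These determine $(\mathcal Y',\mathcal E)$ for every $\lambda$. The variable $r^2$ is still $\chi^2_{Q-P+1}$, and $z$ is an independent centered Gaussian vector. Hence the event
$$\Omega=\{|r-\sqrt Q|\le\sqrt P,\ \ w^{\rm T}X_Tz\ge0\}$$
has conditional probability at least $1/3$. Insert $3\cdot1_\Omega$ on the right of (B.2), and multiply $h$ by the Gaussian likelihood ratio of its first argument. This gives
$$\mathbb E\sum_{j:\,s_j^2\in\Lambda}h(\mathcal Y,\mathcal E_j)\le3\,\mathbb E\Big[1_\Omega\int_\Lambda\rho\,e^{\langle\mathcal X,\Delta\rangle}h(\mathcal Y',\mathcal E)\,d\lambda\Big]. \tag{B.3}$$
On $\Omega$,
$$\langle\mathcal X,\Delta\rangle=(\sqrt\lambda-r)\langle\mathcal X,\mathcal E\rangle-w^{\rm T}X_Tz\le5\sqrt P\,|\langle\mathcal X,\mathcal E\rangle|.$$

Let $h$ indicate that the marked dyad violates (3) with some $S$-dyad, while $\bar\rho\le D^{A'}$ and its inner product with $\mathcal X$ is at most $D^\varepsilon/\sqrt P$ in absolute value. By (B.1), the right side of (B.3) is at most $3D^{A'}\exp(5D^\varepsilon-D^c)$, with $c$ independent of $\varepsilon$. Choose $\varepsilon<c$. Lemma A.1(a),(c) and the bound on $\bar\rho$ remove the extra restrictions. Thus (B.1) implies the proposition.

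*2) Size of the perturbation.* Let $G=Y_TY_T^{\rm T}$. The vector $Y_T^{\rm T}G^{-1}w$ is a positive multiple of $n$, so
$$\Delta_T=ww^{\rm T}MY_T,\qquad M=\tau G^{-1}-I,\qquad\tau=\Big(\frac\lambda{w^{\rm T}G^{-1}w}\Big)^{1/2}.$$
Typically $\tau=Q_T+O(\sqrt D)$. Hence $M$ is a combination, with bounded coefficients, of
$$M_1=\sqrt D\,G^{-1},\qquad M_2=Q_TG^{-1}-I.$$
These do not depend on $(w,\lambda)$ and typically have norm $O(\sqrt{P_T/Q_T})$. Bounds proved for $M_1$ and $M_2$ will therefore hold for all $\lambda$ at once. For any matrix $B$, define a tensor $\mathcal W[B]$ by
$$W[B]_T=(ww^{\rm T}-I/P_T)BY_T.$$
Then $\Delta=\mathcal W[M]+\bar\Delta$, where $\bar\Delta_T=MY_T/P_T$.

Let $J_1,J_2,J_3,J_4$ be the products of the lengths over $S\cap T$, over $S\setminus T$, over $T\setminus S$ and over the remaining modes. Thus $P_S=J_1J_2$, $Q_S=J_3J_4$, $P_T=J_1J_3$ and $Q_T=J_2J_4$. By (A2), $J_4\ge D^\gamma$.

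Put $\kappa=D^{-\gamma/4}$ if $J_2>1$, and $\kappa=1$ otherwise. In the latter case $P_S/P_T\le D^{-\gamma}$, so always
$$\kappa\sqrt{P_S/P_T}\le D^{-\gamma/4}. \tag{B.4}$$
Typically, for all unit $a\in\mathbb R^{J_2}$ and $a'\in\mathbb R^{J_4}$, a net argument for the $P_T\times J_2\times J_4$ array gives
$$|Y_T(a\otimes a')|^2\lesssim P_T+J_2+J_4+\|\mathcal X\|_F^2\lesssim\kappa^2Q_T.$$

Suppose $A_S=uv^{\rm T}$ with unit vectors $u,v$. Then $A_T=\hat u\otimes\hat v$, where $\hat u$ and $\hat v$ are the $J_1\times J_2$ and $J_3\times J_4$ reshapings. Their singular value decompositions give
$$\|Y_TA_T^{\rm T}\|_F^2\lesssim\kappa^2Q_T.$$
If $v$ runs over an orthonormal basis, then $\sum_v\hat v^{\rm T}\hat v=J_3I$. The unfolding with $J_2$ rows typically has squared norm $O(D/J_2)$. Therefore
$$\sum_v\|Y_TA_T^{\rm T}\|_F^2\lesssim J_3D/J_2=DP_T/P_S.$$

For $B$ and $\mathcal A$ independent of $w$, the Hanson–Wright inequality on the sphere gives
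$$\langle\mathcal W[B],\mathcal A\rangle\prec\|B\|\,\|Y_TA_T^{\rm T}\|_F/P_T.$$
Let $u_i,v_i$ now be the singular vectors of $Y_S$. For $B\in\{I,M_1,M_2\}$ we obtain
$$u_i^{\rm T}W[B]_Sv_j\prec\|B\|\,\frac{\kappa\sqrt{Q_T}}{P_T},\qquad|W[B]_S^{\rm T}u_i|\prec\|B\|\sqrt{Q_T/P_S}. \tag{B.5}$$

We also have, typically,
$$\|\bar\Delta_S\|\lesssim P_S^{-1/2}. \tag{B.6}$$
To see this, let $\Pi$ project onto the row space of $X_T$. Then $\|Y_T\Pi\|_F\lesssim\sqrt{Q_S}$. The remainder $Z_T(I-\Pi)$ has a polar decomposition $HO$, with $\|H\|\lesssim\sqrt{Q_T}$. The factor $O$ is Haar distributed and independent of $(H,Y_T\Pi)$, which determine $M_1$ and $M_2$.

Conditionally on $(H,Y_T\Pi)$, the inner product of $M_iHO$ with a fixed unit tensor is centered and sub-Gaussian with parameter $C\|M_i\|$. A net of size $9^{P_S+Q_S}$ bounds the norm of its $S$-unfolding by $C\|M_i\|\sqrt{Q_S}$. Hence $\|\bar\Delta_S\|\lesssim\sqrt{P_T/Q_T}\,\sqrt{Q_S}/P_T=P_S^{-1/2}$, which is (B.6).

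In particular, (B.5) and (B.6) give $|\Delta_S^{\rm T}u_i|\prec\sqrt{P_T/P_S}$.

*3) Stability of the other singular vectors.* Put $d=\sqrt{Q_S/P_S}=\sqrt D/P_S$ and write
$$Y_S'Y_S'^{\rm T}=Y_SY_S^{\rm T}+H_1+H_2,\qquad H_1=\bar\Delta_SY_S^{\rm T}+Y_S\bar\Delta_S^{\rm T}.$$
Here $H_2$ consists of $W[M]_SY_S^{\rm T}$, its transpose and $\Delta_S\Delta_S^{\rm T}$. By (B.4)–(B.6),
$$\|H_1\|\lesssim d,\qquad u_i^{\rm T}H_2u_j\prec\kappa\sqrt{Q_S/P_T}+P_T/P_S\lesssim dD^{-\gamma/4}.$$

Let $u=\sum_i\alpha_iu_i$ be any unit eigenvector of $Y_S'Y_S'^{\rm T}$, with eigenvalue $s'^2$. Let $s_i$ be the singular values of $Y_S$, and put $e_i=d/(d+|s_i^2-s'^2|)$. Lemma A.1(e) gives $\sum_ie_i^2\le\sum_ie_i\prec1$. The eigenvalue equation implies
$$|\alpha_i|\le e_i\Big(|\alpha_i|+\frac{|u_i^{\rm T}H_1u|}d+\frac{\max_j|u_i^{\rm T}H_2u_j|}d\,\|\alpha\|_1\Big).$$
Sum over $i$. By Cauchy–Schwarz, the first two terms contribute $\prec1$. The third typically contributes at most $\frac12\|\alpha\|_1$. Hence
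$$\|\alpha\|_1\prec1. \tag{B.7}$$

*4) The inner product.* The dyad belonging to $u$ is $E_S'=uu^{\rm T}Y_S'/s'$. Also
$$\sqrt\lambda\,\mathcal E=\mathcal Y'/P_T+\mathcal W[I]+(1-1/P_T)\Delta.$$
Therefore
$$\sqrt\lambda\,s'\langle\mathcal E,\mathcal E'\rangle-\frac{s'^2}{P_T}=u^{\rm T}\big(W[I]_S+(1-1/P_T)\Delta_S\big)(Y_S+\Delta_S)^{\rm T}u.$$
By (B.5)–(B.7), the term with $W[I]_SY_S^{\rm T}$ is $\prec\kappa\sqrt{Q_SQ_T}/P_T$, and each of the other three terms is $\prec d$. Relative to $Q_S/P_T$, these errors are $\kappa\sqrt{P_S/P_T}$ and $\sqrt{P_T/Q_T}$. Both are at most $D^{-\gamma/4}$.

Finally, $\|\Delta\|_F\lesssim\sqrt{P_T}$, so $s'/\sqrt{Q_S}$ is $1+O(D^{-\gamma/2})$. The same holds for $\sqrt{\lambda/Q_T}$. Since $\sqrt{Q_S/Q_T}/P_T=(P_SP_T)^{-1/2}$, this proves (B.1). ∎

## Appendix C. Proof of Theorem 4.1

We observe the spectra through independent Gaussian channels and bound their dependence as the channel noise decreases. The argument uses the I-MMSE identity [18]. It is related to the HSI inequality of Ledoux, Nourdin and Peccati [19] and to stochastic localization [20].

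*1) Conditional structure.* For $k\ge1$, let $\omega_k$ consist of the frame of $Y^{(k)}$ and $\mu_k$. We regard $y_k$ as a vector in the hyperplane of zero sum. Let $\omega_0=\mathcal E_{1,0}$. Given $\omega_k$, the tensor $\mathcal Y$ is an affine isometric function of $y_k$, and the law of $y_k$ is $1$-convex. Moreover,
$$I(y_k;\omega_k)\to0. \tag{C.1}$$
For $k\ge1$, these facts follow from (A.2) and Lemma A.1(d). For $k=0$, the conditional density is proportional to $y_0^{D-1}\exp(-y_0^2/2+by_0)$, where
$$b=\frac{\|\mathcal X\|_F^2+\langle\mathcal X,\mathcal Z\rangle}{\|\mathcal Y\|_F}\to p_1\quad\text{in }L^2.$$
Comparing it with the density for $b=p_1$ by (A.1) gives $I(y_0;\omega_0)\le\frac12\mathbb E(b-p_1)^2\to0$.

Let $U_k$ be the differential of $\mathcal Y\mapsto y_k$. It sends $\mathcal A$ to $(\langle\mathcal E_{j,k},\mathcal A\rangle)_j$, centered if $k\ge1$. Thus $U_kU_k^{\rm T}=I$. With $\omega_k$ fixed, $y_l$ is a Lipschitz function of $y_k$ with differential $U_lU_k^{\rm T}$.

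For $k\ne l$, centering removes the constant term in (3). So $\|U_lU_k^{\rm T}\|_F^2\le D^{-2\gamma/5}$ on that event, and it is at most $D$ always. Proposition 4.1 gives
$$\varepsilon_D:=\sum_{k\ne l}\mathbb E\|U_lU_k^{\rm T}\|_F^2=O(D^{-2\gamma/5}). \tag{C.2}$$

*2) Noisy observations.* Let $z_k=\sqrt t\,y_k+g_k$, with independent standard Gaussian vectors $g_k$, and put $z=(z_0,\dots,z_K)$. The relative entropy of the law of $z$ from the product of its marginals is
$$\mathcal C(t)=\sum_kI(y_k;z_k)-I(y;z).$$
Write ${\rm m}(y_k\mid\cdot)=\mathbb E\,{\rm tr\,Cov}(y_k\mid\cdot)$. The I-MMSE identity states that $\frac d{dt}I(y;\sqrt t\,y+g)=\frac12{\rm m}(y\mid\sqrt t\,y+g)$ for every square-integrable vector $y$. Since conditioning reduces the mean square error,
$$2\mathcal C'(t)\le\sum_k\big[{\rm m}(y_k\mid z_k)-{\rm m}(y_k\mid z_k,\omega_k)\big]+\sum_k\big[{\rm m}(y_k\mid z_k,\omega_k)-{\rm m}(y_k\mid z,\omega_k)\big].$$
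Half the integral of the first bracket from $0$ to $t$ is
$$I(y_k;z_k)-I(y_k;z_k\mid\omega_k)=I(\omega_k;z_k)\le I(\omega_k;y_k).$$

The second bracket is the mean squared change in the conditional mean of $y_k$ when the other $z_l$ are revealed. Given $(z_k,\omega_k)$, the law of $y_k$ is $(1+t)$-convex. By (A.1) and the Gaussian channel bound, this bracket is at most
$$\frac2{1+t}\,I\big(y_k;(z_l)_{l\ne k}\mid z_k,\omega_k\big)\le\frac t{1+t}\sum_{l\ne k}{\rm m}(y_l\mid z_k,\omega_k)\le\frac1{1+t}\sum_{l\ne k}\mathbb E\|U_lU_k^{\rm T}\|_F^2.$$
Since $\mathcal C(0)=0$, integration gives
$$\mathcal C(t)\le\sum_kI(y_k;\omega_k)+\frac{\varepsilon_D}2\log(1+t). \tag{C.3}$$
By (C.1) and (C.2), this tends to zero when $t$ is any fixed power of $D$. By Pinsker's inequality, the law of $y+g/\sqrt t$ is then within $o(1)$, in total variation, of the product of its marginals.

*3) Removing the noise.* Let $U$ be the differential of $\mathcal Y\mapsto y$. Let $\Omega$ be the set of tensors for which $\|\mathcal Y\|_F\le D$, $UU^{\rm T}\succeq I/2$, and all gaps $s_{j,k}-s_{j+1,k}$ exceed $D^{-A_1}$. By (C.2) and Lemma A.1(f), $\mathbb P(\Omega)\to1$ for a large constant $A_1$.

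For large enough $A_2$, the map $y$ is smooth on the $D^{-A_2}$-neighborhood of $\Omega$. There its first two derivatives are bounded by a fixed power of $D$, and $UU^{\rm T}\succeq I/4$.

Fix a vector $h$ with $|h|\le D^{-A_3}$, and run the flow of $U^{\rm T}(UU^{\rm T})^{-1}h$ for unit time from $\Omega$. For large enough $A_3$, this flow stays in the neighborhood. It is injective and adds exactly $h$ to $y$. It changes both volume and the Gaussian density by a factor $1+O(1/D)$. Hence, for every Borel set $B$,
$$\mathbb P(y+h\in B)\le\mathbb P(\Omega^c)+(1+O(1/D))\,\mathbb P(y\in B).$$

Take $t=D^{2A_3+2}$, so that $|g|/\sqrt t\le D^{-A_3}$ with probability tending to one. Averaging over $h=g/\sqrt t$ shows that the laws of $y+g/\sqrt t$ and $y$ differ by $o(1)$ in total variation. The same then holds for each of their $K+1$ marginals. Together with step 2, this proves the theorem. ∎

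## References

[1] K. Liu, J.P.C.L. da Costa, H.C. So, L. Huang, J. Ye, Detection of number of components in CANDECOMP/PARAFAC models via minimum description length, Digit. Signal Process. 51 (2016).

[2] T.G. Kolda, B.W. Bader, Tensor decompositions and applications, SIAM Rev. 51 (2009).

[3] R. Bro, H.A.L. Kiers, A new efficient method for determining the number of components in PARAFAC models, J. Chemom. 17 (2003).

[4] M. Wax, T. Kailath, Detection of signals by information theoretic criteria, IEEE Trans. Acoust. Speech Signal Process. 33 (1985).

[5] J.P.C.L. da Costa, F. Roemer, M. Haardt, R.T. de Sousa, Multi-dimensional model order selection, EURASIP J. Adv. Signal Process. (2011).

[6] A. Babii, E. Ghysels, J. Pan, Tensor PCA for factor models, arXiv:2212.12981.

[7] A. Onatski, M.J. Moreira, M. Hallin, Asymptotic power of sphericity tests for high-dimensional data, Ann. Stat. 41 (2013); Signal detection in high dimension: the multispiked case, Ann. Stat. 42 (2014).

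[8] I.M. Johnstone, A. Onatski, Testing in high-dimensional spiked models, Ann. Stat. 48 (2020).

[9] A. Montanari, D. Reichman, O. Zeitouni, On the limitation of spectral methods: from the Gaussian hidden clique problem to rank one perturbations of Gaussian tensors, Proc. NIPS (2015).

[10] G. Ben Arous, D.Z. Huang, J. Huang, Long random matrices and tensor unfolding, arXiv:2110.10210.

[11] M.J. Feldman, Spiked singular values and vectors under extreme aspect ratios, J. Multivar. Anal. 196 (2023).

[12] H. Lebeau, F. Chatelain, R. Couillet, A random matrix approach to low-multilinear-rank tensor approximation, arXiv:2402.03169.

[13] S. Dartois, L. Lionni, I. Nechita, The joint distribution of the marginals of multipartite random quantum states, Random Matrices Theory Appl. 9 (2020).

[14] S. Dartois, C. Male, I. Nechita, The $\mathfrak S_k$-circular limit of random tensor flattenings, arXiv:2307.11439.

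[15] Z.D. Bai, Y.Q. Yin, Convergence to the semicircle law, Ann. Probab. 16 (1988).

[16] B. Chen, G. Pan, CLT for linear spectral statistics of normalized sample covariance matrices with the dimension much larger than the sample size, Bernoulli 21 (2015).

[17] N. El Karoui, On the largest eigenvalue of Wishart matrices with identity covariance when $n$, $p$ and $p/n$ tend to infinity, arXiv:math/0309355.

[18] D. Guo, S. Shamai, S. Verdú, Mutual information and minimum mean-square error in Gaussian channels, IEEE Trans. Inf. Theory 51 (2005).

[19] M. Ledoux, I. Nourdin, G. Peccati, Stein's method, logarithmic Sobolev and transport inequalities, Geom. Funct. Anal. 25 (2015).

[20] R. Eldan, Thin shell implies spectral gap up to polylog via a stochastic localization scheme, Geom. Funct. Anal. 23 (2013).

[21] A. Guionnet, M. Maïda, A Fourier view on the R-transform and related asymptotics of spherical integrals, J. Funct. Anal. 222 (2005).

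[22] L. Erdős, B. Schlein, H.-T. Yau, Semicircle law on short scales and delocalization of eigenvectors for Wigner random matrices, Ann. Probab. 37 (2009).

[23] A.W. van der Vaart, Asymptotic Statistics, Cambridge University Press, 1998.

[24] D. Bakry, I. Gentil, M. Ledoux, Analysis and Geometry of Markov Diffusion Operators, Springer, 2014; H.J. Brascamp, E.H. Lieb, J. Funct. Anal. 22 (1976) 366–389.

[25] R. Vershynin, High-Dimensional Probability, Cambridge University Press, 2018; E. Meckes, The Random Matrix Theory of the Classical Compact Groups, Cambridge University Press, 2019.

[26] R.J. Muirhead, Aspects of Multivariate Statistical Theory, Wiley, 1982.
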